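# Local Tests Are Nearly Optimal for One-Round Emulator Validation under Bounded-Ratio or Gaussian Mean Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An emulator for an expensive simulator can be validated locally, one batch of simulations at a time, or by a test that pools raw simulations across parameter values. Pooling can exploit any structure in how the error depends on the parameter, so it appears far more efficient. We show that well-chosen batch sizes remove almost all of this advantage.

Consider any class of simulators whose likelihood ratio to the emulator is at most $M$. Suppose that some test detects the class with $N$ simulations at parameter values chosen in advance. Then separate tests on single batches, with a weighted Bonferroni correction, detect it with $O(MN\log N)$ simulations. They also return a parameter value at which the emulator is wrong. The same holds for Poisson counts with mean ratios at most $M$, and for arbitrary mean errors of a Gaussian emulator with correct covariance ($M=1$). The bound does not depend on the parameter space, the feature space or the complexity of the class. The result is information-theoretic: we prove that the local tests exist.

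The logarithm is necessary, as is a polynomial dependence on $M$, and equal batch sizes can nearly square the cost. For outputs with $k$ values, we also show that choosing simulations adaptively saves at most a factor $\sqrt k$, and that this is attained, both up to logarithms.

## 1 Introduction

In likelihood-free inference, a costly simulator with likelihood $\mathcal L(\mathbf x;\theta)$ is often replaced by a fast emulator $\widehat{\mathcal L}(\mathbf x;\theta)$. Before the emulator is used, it has to be checked against the simulator. The check consumes further simulations, and these are the scarce resource.

Dalmasso et al. [1] proposed a simple architecture for this task. One simulates a batch at each of several parameter values, tests each batch against the emulator, and combines the local $p$-values into a global test. The batches can be run and analyzed separately, and the local results indicate where the emulator fails. Their global test is consistent as the number and size of the batches grow. They leave the efficient use of a simulation budget to future work.

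The architecture seems wasteful. An emulator's error may vary smoothly with $\theta$, or point in the same direction of feature space for all $\theta$, or be shared across parameters in some more intricate way. A test that sees all pairs $(\theta,\mathbf x)$ can accumulate weak evidence of such an error, while a local test starts afresh at each $\theta$. Several later methods for conditional models therefore fit one statistic across the whole covariate space [3, 4].

In this paper we ask how much the local architecture must lose. We compare it with the best possible test, which may be tailored to an arbitrary class of errors. For bounded likelihood ratios or Gaussian mean errors, and simulations scheduled in one round, the worst-case loss is exactly of logarithmic order.

**Related Work.** Power guarantees for regression and classifier tests [2, 5, 6] concern one pair of distributions, and so do not address the allocation of simulations over $\theta$. Li et al. [7] develop particular global and subdomain tests for computer models. Szabó et al. [8] show that combining $p$-values from studies of equal size loses a polynomial factor relative to pooling the data, in a normal means model. In our setting the sizes can be chosen.

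Geometrically varying sample sizes go back to Levin [9]; see Goldreich [10]. They are used to test whether a collection of distributions is far from a null *on average* [11, 12]. In that problem the alternatives have no structure across the collection that a competitor could exploit. We borrow the schedule. Our contribution is to show that it competes with tests that exploit arbitrary structure.

The closest general statement that we know is that mutual information in Gaussian channels is concave in the signal-to-noise ratios [13, 14]. It implies that, for a fixed prior, the Kullback–Leibler divergence from the null is maximized by spending all samples on one channel. This does not give a power guarantee, because the divergence can be dominated by rare alternatives. Moreover, the concavity fails for non-Gaussian channels [14].

Our proof uses the truncated second moment method [15], Bargmann's norm on entire functions [16], Ehrhard's inequality [17], and a comparison of experiments in the spirit of the $\chi^2$ description of "less noisy" channels [18].

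**Novelty.** Under the assumptions just mentioned (Assumption 1), we answer three questions.

(i) **Whether** raw simulations need to be shared across parameters. For fixed $M$, sharing saves at most a logarithmic factor in one round, for every class of alternatives (Theorem 1). This factor is attained (Theorem 3).

(ii) **Where** the emulator fails. Within the same budget, one can exhibit a bad parameter value with family-wise error control (Theorem 1).

(iii) **How** to spend the budget. It suffices to spend equal amounts on batch sizes that double successively. Equal sizes, or the Kolmogorov–Smirnov combination of [1], can nearly square the cost (Theorem 3).

For finite feature spaces, and without Assumption 1, we also determine the largest possible gain from guided simulation up to logarithms (Theorem 4).

**Organization.** Section 2 gives the procedure, its guarantee, and examples showing sharpness. Section 3 treats smoothness in $\theta$ and guided simulations. All proofs are in the Appendix.

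**Notation.** The parameter space $\Theta$ and feature space $\mathcal X$ are standard Borel spaces. We write $P=(P_\theta)$ for the simulator and $Q=(Q_\theta)$ for the emulator; both are Markov kernels. The emulator is fixed and known, and only simulator calls are counted. A class of alternatives $\mathcal A$ is any set of simulators. The letters $c,C$ denote positive universal constants.

## 2 Model Validation by Local Tests

**Definition 1.** A *one-round procedure* with budget $N$ draws a random seed, which determines $\theta_1,\dots,\theta_N$. It receives independent $\mathbf X_i\sim P_{\theta_i}$ and rejects according to any rule based on the seed and all the data. Its *level* is its rejection probability when $P=Q$. Its *power* is the infimum of its rejection probability over $P\in\mathcal A$. Its *reference distribution* $r$ is the average of the laws of $\theta_1,\dots,\theta_N$.

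**Definition 2.** A one-round procedure is *local* if the seed divides the simulations into batches, each at a single parameter value, and assigns a test to each batch. A test sees only its own batch, and may use independent randomization. The procedure rejects if and only if some test *flags* its batch.

Definition 1 includes, for example, any test that trains a classifier on all pairs $(\theta_i,\mathbf X_i)$. Under Definition 2 each batch contributes one bit. Let $N_{\rm one}(\mathcal A)$ and $N_{\rm loc}(\mathcal A)$ be the smallest budgets of the two kinds that give level at most $1/4$ and power at least $2/3$.

---

**Algorithm 1: Local Tests at Geometric Batch Sizes**

**Input:** reference distribution $r$; for $j=0,\dots,J$, a number of batches $B_j$, a batch size $s_j$, and a test $\psi_j:\Theta\times\mathcal X^{s_j}\to[0,1]$.

**Output:** a decision and a list of flagged parameter values.

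1. For each $j=0,\dots,J$, repeat the following $B_j$ times independently:
   - draw $\theta\sim r$ and simulate $\mathbf X_1,\dots,\mathbf X_{s_j}$ from $P_\theta$;
   - flag $\theta$ with probability $\psi_j(\theta,\mathbf X_1,\dots,\mathbf X_{s_j})$.
2. Return the flagged values, and reject if there is at least one.

---

### 2.1 Theoretical Guarantees for Local Procedures

**Assumption 1.** For an integer $M\ge1$, one of the following holds for all $P\in\mathcal A$ and all $\theta$.

(a) *Bounded ratio:* $P_\theta\le M Q_\theta$.

(b) *Gaussian:* $Q_\theta=\mathcal N(\widehat\mu_\theta,\Sigma_\theta)$ and $P_\theta=\mathcal N(\mu_\theta,\Sigma_\theta)$, with $\Sigma_\theta$ nonsingular. Here $M=1$.

(c) *Poisson:* $Q_\theta$ and $P_\theta$ are laws of finitely many independent Poisson counts, with mean vectors $\widehat\lambda_\theta>0$ and $\lambda_\theta\le M\widehat\lambda_\theta$.

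The assumption concerns one $\theta$ at a time. It places no restriction on how errors at different parameters are related. In (a) the feature space is arbitrary. In (b) and (c) the likelihood ratios may be unbounded, and $P_\theta$ may be almost singular to $Q_\theta$.

**Theorem 1.** *Let $\mathcal A$ satisfy Assumption 1 and let $0<\alpha\le1/4$. Suppose that a one-round procedure with budget $N$ and reference distribution $r$ has level at most $\alpha$ and power at least $2/3$. For a universal constant $C_0$, put*
$$J=\lceil\log_2(C_0N)\rceil,\qquad B_j=240\cdot2^{J-j},\qquad s_j=128M\,2^j. \tag{1}$$
*Then Algorithm 1 uses at most $CMN\log(2N)$ simulations, and there are tests $\psi_0,\dots,\psi_J$ such that:*

1. *for every simulator $P$, the probability of flagging any $\theta$ with $P_\theta=Q_\theta$ is at most $\alpha$;*
2. *for every $P\in\mathcal A$, the probability of flagging some $\theta$ with $P_\theta\ne Q_\theta$ is at least $0.9$.*

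*In particular,*
$$N_{\rm one}(\mathcal A)\le N_{\rm loc}(\mathcal A)\le CM\,N_{\rm one}(\mathcal A)\log\big(2N_{\rm one}(\mathcal A)\big).$$

The design depends on the competitor only through $N$ and $r$. The tests depend on $\mathcal A$. Their levels may vary with $\theta$ and $j$, and sum to at most $\alpha$ in expectation. Thus the combination rule is a weighted Bonferroni correction.

### 2.2 Local Tests via Bayes Factors

Theorem 1 follows by a minimax argument from an inequality that bounds the power of any procedure by quantities computed at single parameter values.

Let $\Pi$ be a finitely supported prior on $\mathcal A$. Let $\overline L_{\theta,j}$ be the Bayes factor of one batch, that is, the $\Pi$-average of $dP_\theta^{\otimes s_j}/dQ_\theta^{\otimes s_j}$, where $s_j=128M2^j$. Define the *local evidence*
$$D(\theta)=\sum_{j=0}^J2^{-j}\,\mathbb E_{Q}\big(\overline L_{\theta,j}-3/\alpha\big)_+ .$$

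**Theorem 2.** *Let Assumption 1 hold, and let $J\ge1$ and $0<\alpha\le1$. Every one-round procedure with budget $N$, reference distribution $r$ and level at most $\alpha$ has $\Pi$-average rejection probability at most*
$$u+\sqrt{\alpha+2u/c_0},\qquad\text{where}\quad u=N\Big(160\int D\,dr+2^{1-J}\Big)$$
*and $c_0=(122880\,e^4)^{-1}$.*

The difficulty is that no single batch size is appropriate. The right size depends on both $\theta$ and the unknown simulator. At each $\theta$ we solve a variational problem that assigns a *resolution* $y$ to every simulator.

The optimality conditions are used in both directions. Because $y$ cannot profitably be decreased, a batch of size about $M/y^2$ detects that simulator. Because $y$ cannot profitably be increased, the errors rescaled by $1/y$ satisfy an exponential moment bound. These moment bounds combine across any design along which $\sum_i y_i^2\le1$, and then exclude every test on the pooled data.

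### 2.3 Examples

Two examples show which features of Theorem 1 are necessary.

**Example 1 (An Error of Unknown Width).** Let $\Theta=\{1,\dots,K\}$, with $K$ a power of two, and let $Q_\theta$ be uniform on $\{-1,1\}$. For each dyadic interval $I$, let $P^I_\theta$ have mean $|I|^{-1/2}$ for $\theta\in I$ and mean zero otherwise. Call this class $\mathcal A_K$. It satisfies Assumption 1(a) with $M=2$, and is a standard multiscale detection problem [19].

**Example 2 (An Error Visible Across Parameters).** Let $M=2^d$ and $\Theta=\{1,2\}$. Let $Q_\theta$ be uniform on $\{1,\dots,M\}\times\mathbb F_2^{2d}$. A simulator is specified by $d$-dimensional subspaces $W_1,\dots,W_M$. It draws a uniform label $i$, followed by a uniform vector from $W_i$ if $\theta=1$, or from $W_i^\perp$ if $\theta=2$. Call this class $\mathcal B_M$. Its likelihood ratios are at most $M$.

**Theorem 3.** *The following hold for all sufficiently large powers of two $K$ and $M$.*

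*(a) $N_{\rm one}(\mathcal A_K)\le CK\log K$, whereas $N_{\rm loc}(\mathcal A_K)\ge cK\log^2K$.*

*(b) To have level at most $1/4$ and power at least $2/3$ against $\mathcal A_K$, a local procedure with one fixed batch size needs at least $cK^2/\log K$ simulations.*

*(c) For the same task, the Kolmogorov–Smirnov global test of [1] needs at least $cK^2$ batches. This holds for every reference distribution and all local $p$-values that are uniform when $P_\theta=Q_\theta$.*

*(d) $N_{\rm one}(\mathcal B_M)\le C\sqrt M$, whereas $N_{\rm loc}(\mathcal B_M)\ge M/8$.*

Part (a) shows that the logarithm in Theorem 1 is sharp. Part (d) shows that Assumption 1 cannot simply be dropped: the factor $M$ cannot be replaced by $o(\sqrt M/\log M)$.

## 3 Applications

### 3.1 Smoothness in the Parameter

Smoothness in $\theta$ governs the cost of learning an emulator. It has little effect on the cost of validating one.

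Let $\Theta$ be a compact metrizable group, such as a torus or a periodic grid, with uniform distribution $r$. Suppose that $Q_\theta$ does not depend on $\theta$. This holds for a conditional normalizing flow in its latent coordinates, and for a Gaussian emulator after standardization.

Call $P'$ a *rearrangement* of $P$ if the random measures $P'_\theta$ and $P_\theta$ have the same law when $\theta\sim r$. Let $\mathcal A^*$ consist of all rearrangements of members of $\mathcal A$.

**Corollary 1.** *In this setting, let $\mathcal A$ satisfy Assumption 1 and be closed under translations of $\theta$. Then*
$$N_{\rm loc}(\mathcal A^*)\le CM\,N_{\rm one}(\mathcal A)\log\big(2N_{\rm one}(\mathcal A)\big),$$
*and the bound is achieved by local tests that ignore $\theta$.*

For instance, the errors in $\mathcal A$ might be analytic or band-limited in $\theta$, while those in $\mathcal A^*$ are only measurable. For fixed $M$, knowing the regularity saves at most a logarithmic factor.

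### 3.2 Guided Simulations

A *guided* procedure may choose each $\theta_i$ after seeing the earlier outputs. Let $N_{\rm gui}(\mathcal A)$ be its smallest budget at level $1/4$ and power $2/3$.

**Theorem 4.** *Let $|\mathcal X|=k$.*

*(a) For every emulator and every class $\mathcal A$,*
$$N_{\rm loc}(\mathcal A)\le C\sqrt k\,N_{\rm gui}(\mathcal A)\log^2\big(2N_{\rm gui}(\mathcal A)\big).$$

*(b) For all sufficiently large even $k$ and all integers $n\ge160\log k$, there are a finite $\Theta$, an emulator, and a class satisfying Assumption 1(a) with $M=2$, such that*
$$N_{\rm gui}(\mathcal A)\le65n,\qquad N_{\rm one}(\mathcal A)\ge \frac{n\sqrt k}{640\log k}.$$

In (a), the reference distribution is obtained by running the guided procedure on the emulator, which costs no simulations. The proof combines a change of measure in the tradition of Chernoff [20] with Levin's schedule. Part (b) builds on Paninski's family of alternatives [21]. It shows that Theorem 1 does not extend to guided competitors.

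## 4 Final Remarks

Under Assumption 1 with fixed $M$, testing one batch at a time is within a logarithm of every one-round validation method, and it identifies a parameter value where the emulator fails. Guided simulation can save more, by an amount limited by the size of the feature space.

Three limitations remain. First, our local tests are not shown to be efficiently computable, and the constants are far too large to serve as design recommendations. Second, Assumption 1 excludes singular errors, such as a continuous emulator for integer data. Third, the correct dependence on $M$ is left open between $\sqrt M/\log M$ and $M$.

## References

[1] N. Dalmasso, A. B. Lee, R. Izbicki, T. Pospisil, I. Kim and C.-A. Lin. Validation of approximate likelihood and emulator models for computationally intensive simulations. *AISTATS*, 2020. arXiv:1905.11505.

[2] I. Kim, A. B. Lee and J. Lei. Global and local two-sample tests via regression. *Electronic Journal of Statistics*, 2019.

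[3] W. Jitkrittum, H. Kanagawa and B. Schölkopf. Testing goodness of fit of conditional density models with kernels. *UAI*, 2020.

[4] D. Zhao, N. Dalmasso, R. Izbicki and A. B. Lee. Diagnostics for conditional density models and Bayesian inference algorithms. *UAI*, 2021.

[5] D. Lopez-Paz and M. Oquab. Revisiting classifier two-sample tests. *ICLR*, 2017.

[6] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[7] C. Li, X. Zhang and R. Tuo. Statistical validation of computer models: global and subdomain hypothesis testing. arXiv:2604.17144, 2026.

[8] B. Szabó, A. van der Vaart, L. Vuursteen and H. van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.

[9] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

[10] O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.

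[11] R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

[12] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[13] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009.

[14] A. Kireeva and J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.

[15] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 1961.

[17] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 1983.

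[18] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

[19] E. Arias-Castro, D. L. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory*, 2005.

[20] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[21] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[22] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018. arXiv:1708.00002.

# Appendix

## A Proofs for Local Tests at a Fixed Parameter

Fix $\theta$ and a finitely supported prior $\Pi$. Index its support by $w$, and let $W,W'$ be independent draws from $\Pi$. In the three cases of Assumption 1, define the error vector of simulator $w$ by
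$$f_w=\frac{dP^w_\theta}{dQ_\theta}-1\in L^2(Q_\theta),\qquad f_w=\Sigma_\theta^{-1/2}(\mu^w_\theta-\widehat\mu_\theta),\qquad f_w=\frac{\lambda^w_\theta}{\widehat\lambda_\theta}-1\in L^2(\widehat\lambda_\theta),$$
respectively. In the last case $\widehat\lambda_\theta$ is viewed as a measure on the coordinates.

Let $L_w$ be the likelihood ratio of one simulation. Then $\mathbb E_QL_wL_{w'}$ equals $1+\langle f_w,f_{w'}\rangle$ in case (a), and $e^{\langle f_w,f_{w'}\rangle}$ in cases (b) and (c). Hence
$$0\le\mathbb E_QL_wL_{w'}\le e^{\langle f_w,f_{w'}\rangle}. \tag{2}$$

Let $H$ be the finite-dimensional span of the $f_w$, and let $Z$ be a standard Gaussian vector in $H$. The first lemma chooses the resolutions.

**Lemma 1.** *Let $0<\varepsilon\le1/e$ and $0<y_0<1$. There are numbers $y_w\in[y_0,2]$ with the following properties. Put*
$$\omega_w=\min(y_w,2-y_w),\quad v_w=\frac{f_w}{\min(y_w,1)},\quad V=\mathbb E\,y_W^2,\quad h(z)=\varepsilon\,\mathbb E\big[\omega_We^{\langle z,v_W\rangle}\big].$$
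*Then:*

*(i) $\varepsilon\,\mathbb E\big[\omega_W\omega_{W'}e^{\langle v_W,v_{W'}\rangle}\big]\le2V$;*

*(ii) if $y_w>y_0$, then $h(tv_w)\ge y_w$ for every $t\ge2$.*

**Proof of Lemma 1.** Let $y$ minimize the continuous function
$$\mathcal E(y)=\mathbb E\,y_W^2+\varepsilon\,\mathbb E\big[\omega_W\omega_{W'}e^{\langle v_W,v_{W'}\rangle}\big]$$
over the compact box. Fix $w$ and set $\eta(t)=h(tv_w)$. This function is nonnegative and convex, and $\eta(0)=\varepsilon\,\mathbb E\omega_W\le1$.

Direct differentiation, including the term $W=W'=w$, gives
$$\frac1{2\Pi(w)}\frac{\partial\mathcal E}{\partial y_w}=\begin{cases}y_w+\eta(1)-\eta'(1)&\text{on }[y_0,1],\\ y_w-\eta(1)&\text{on }[1,2],\end{cases}$$
with one-sided derivatives at the endpoints.

(i) If $y_w<2$, the right derivative is nonnegative. For $y_w<1$, this and the inequality $e^x\le(x-1)e^x+e$ give
$$\eta(1)\le\eta'(1)-\eta(1)+e\,\eta(0)\le y_w+\mathbb E\omega_W .$$
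For $1\le y_w<2$ we get $\eta(1)\le y_w$. For $y_w=2$ we have $\omega_w=0$. Since $\omega\le y$, in all cases
$$\omega_wh(v_w)\le y_w(y_w+\mathbb Ey_W).$$
Averaging over $w$ proves (i).

(ii) If $y_w>y_0$, the left derivative is nonpositive. For $y_w\le1$ this gives $\eta'(1)\ge y_w$. Thus $\eta(t)\ge\eta(1)+(t-1)\eta'(1)\ge y_w$ for $t\ge2$. For $y_w>1$ it gives $\eta(1)\ge y_w>\eta(0)$, and convexity yields $\eta(t)\ge\eta(1)$ for $t\ge1$. ∎

The next lemma turns a large value of $h$ into power in a Gaussian experiment. A single statistic serves all scales.

**Lemma 2.** *Let $h(z)=\sum_wc_we^{\langle z,v_w\rangle}$ be a finite sum with $c_w\ge0$. Put*
$$\|h\|^2=\sum_{w,w'}c_wc_{w'}e^{\langle v_w,v_{w'}\rangle}.$$
*There is a function $G:H\to[0,\infty)$ with $\mathbb EG(Z)\le2\|h\|^2$ such that, for every $z\in H$,*
$$\mathbb P\big(G(\sqrt8\,z+Z)\ge e^{-4}h(z)^2\big)\ge\tfrac12 .$$

**Proof of Lemma 2.** If $h=0$, take $G=0$. Otherwise extend the inner product bilinearly to complex vectors, so that $h$ is entire. With $Z'$ an independent copy of $Z$, define
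$$g(x)=\frac{\mathbb E_{Z'}\big|h\big((x+iZ')/\sqrt2\big)\big|^2}{\|h\|^2}=\frac1{\|h\|^2}\sum_{w,w'}c_wc_{w'}\exp\Big(\frac{\langle x,v_w+v_{w'}\rangle}{\sqrt2}-\frac{|v_w-v_{w'}|^2}4\Big).$$
The second expression shows that $\mathbb Eg(Z)=1$, and that $F=\log g$ is convex and Lipschitz. Put $G=\|h\|^2\max(g,1)$. Then $\mathbb EG(Z)\le2\|h\|^2$.

*A lower bound on the mean.* Let $m=\sqrt2z$ and $\zeta=(Z+iZ')/\sqrt2$. The law of $\zeta$ is invariant under multiplication by complex numbers of modulus one. For fixed $\zeta$, the function $\lambda\mapsto\log|h(z+\lambda\zeta)|$ is subharmonic on $\mathbb C$. Averaging over $|\lambda|=1$ therefore gives
$$\mathbb E\log|h(z+\zeta)|\ge\log h(z).$$
Fubini's theorem applies because the positive part of the integrand is integrable. By Jensen's inequality in $Z'$,
$$\mathbb EF(m+Z)\ge\log\big(h(z)^2/\|h\|^2\big). \tag{3}$$

*From the mean to the median.* Let $\gamma$ be the law of $Z$, and $\Phi$ the standard normal distribution function. Ehrhard's inequality [17] states that, for closed convex sets $A,B$ of positive measure,
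$$\Phi^{-1}\big(\gamma(\tfrac12A+\tfrac12B)\big)\ge\tfrac12\Phi^{-1}(\gamma(A))+\tfrac12\Phi^{-1}(\gamma(B)).$$

Let $t_0\ge0$ be a median of $\max\{F(2m+Z),0\}$. For $t>t_0$, let $A=\{F\le t\}$ and $q=\Phi^{-1}(1-e^{-t})$. Markov's inequality gives $\gamma(A)\ge1-e^{-t}$, and the choice of $t_0$ gives $\gamma(A-2m)\ge1/2$. Since $A-m=\frac12A+\frac12(A-2m)$,
$$\mathbb P(F(m+Z)>t)\le1-\Phi(q/2)\le(1-\Phi(q))^{1/4}=e^{-t/4}.$$
For the second inequality, note that if four independent standard normals all exceed $q/2$, then half their sum exceeds $q$.

Integrating gives $\mathbb EF(m+Z)\le t_0+4$. With probability at least $1/2$ we have $G(2m+Z)\ge\|h\|^2e^{t_0}$. By (3), this is at least $e^{-4}h(z)^2$. ∎

The third lemma transfers Gaussian tests to actual simulations.

**Lemma 3.** *Let $n\ge32$ be an integer. Let $T:H\to\{0,1\}$ be measurable, with $\mathbb ET(Z)=a$. Under Assumption 1, there is a test on $4Mn$ simulations at $\theta$ that has level at most $32a$, and that rejects with probability at least $1/20$ under every $w$ satisfying $\mathbb ET(\sqrt nf_w+Z)\ge1/2$.*

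**Proof of Lemma 3.** In case (b), apply $T$ to the projection onto $H$ of the standardized mean of $n$ simulations. If $a=0$, no $w$ satisfies the condition, and we never reject. It remains to treat cases (a) and (c) with $a>0$.

Let $\mu=Q_\theta$ in case (a), and $\mu=\widehat\lambda_\theta$ in case (c). Under the error vector $f\in\{0\}\cup\{f_w\}$, we can observe a Poisson process $\mathcal P$ with intensity $Mn(1+f)\,d\mu$. In case (c), add the counts of $Mn$ simulations. In case (a), take a Poisson$(Mn)$ number of simulations; we truncate this number at the end.

Every $b\in H$ is a bounded function. For $Y=\sqrt nf+Z$, define
$$e_b=e^{\langle b,Y\rangle-|b|^2/2},\qquad\widetilde e_b=e^{-\sqrt n\int b\,d\mu}\prod_{x\in\mathcal P}\Big(1+\frac{b(x)}{M\sqrt n}\Big).$$
The Gaussian moment generating function and the Poisson generating functional give
$$\mathbb E_fe_b=\mathbb E_f\widetilde e_b=e^{\sqrt n\langle b,f\rangle},$$
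$$\mathbb E_fe_be_{b'}=e^{\sqrt n\langle b+b',f\rangle}e^{\langle b,b'\rangle},\qquad\mathbb E_f\widetilde e_b\widetilde e_{b'}=e^{\sqrt n\langle b+b',f\rangle}e^{\int bb'(1+f)\,d\mu/M}.$$

Since $0\le1+f\le M$, the kernel $\int bb'(1+f)\,d\mu/M$ lies between $0$ and $\langle b,b'\rangle$ in the positive semidefinite order. By the Schur product theorem, the same ordering holds for their entrywise powers, and hence for their entrywise exponentials. So for finite combinations $S=\sum\beta_be_b$ and $\widetilde S=\sum\beta_b\widetilde e_b$,
$$\mathbb E_f\widetilde S=\mathbb E_fS,\qquad\mathbb E_f\widetilde S^2\le\mathbb E_fS^2.$$

Such combinations $S$ are dense in $L^2$ of the average of the finitely many laws of $Y$, by uniqueness of Laplace transforms. Approximate $T$ closely enough that $\mathbb E_0S^2\le2a$, and that $\mathbb E_{f_w}S\ge0.49$ and $\mathbb E_{f_w}S^2\le1.01$ for all relevant $w$.

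Reject when $\widetilde S\ge1/4$. By Markov's inequality, the level is at most $32a$. By Cauchy–Schwarz, the rejection probability $p$ under a relevant $w$ satisfies $0.49\le1/4+\sqrt{1.01p}$. Thus $p\ge0.057$.

In case (a), accept whenever the Poisson number exceeds $4Mn$. By Chebyshev's inequality this has probability at most $1/(9Mn)\le1/288$. The rejection probability remains at least $1/20$. ∎

**Lemma 4.** *Apply Lemma 1 at $\theta$ with $\varepsilon=c_0\alpha$ and $y_0^2=2^{-J}$. Then*
$$V\le160D(\theta)+2^{1-J}.$$

**Proof of Lemma 4.** Lemma 1(i) gives $\|h\|^2\le2\varepsilon V$. Take $G$ from Lemma 2, and put
$$T_j=\mathbb I\{G\ge e^{-4}2^{-j}\},\qquad n_j=32\cdot2^j .$$
Summing a geometric series,
$$\sum_j2^{-j}\,\mathbb ET_j(Z)\le2e^4\,\mathbb EG(Z)\le8e^4\varepsilon V.$$

Suppose $y_w>y_0$, and let $j\in\{0,\dots,J\}$ be the smallest index with $2^{-j}\le y_w^2$. Then
$$y_w^2/4\le2^{-j}\le\min(y_w,1)^2.$$
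We have $\sqrt{n_j}f_w=\sqrt8\,tv_w$, where $t=2\cdot2^{j/2}\min(y_w,1)\ge2$. Lemma 1(ii) gives $h(tv_w)^2\ge2^{-j}$. By Lemma 2, $\mathbb ET_j(\sqrt{n_j}f_w+Z)\ge1/2$.

Lemma 3 now supplies tests on $4Mn_j=s_j$ simulations. Their levels $a_j$ and their $\Pi$-average rejection probabilities $p_j$ satisfy
$$\sum_j2^{-j}a_j\le256e^4\varepsilon V,\qquad\sum_j2^{-j}p_j\ge\frac1{80}\mathbb E\big[y_W^2\,\mathbb I\{y_W>y_0\}\big]\ge\frac{V-2^{-J}}{80}.$$
Every test satisfies $p_j-(3/\alpha)a_j\le\mathbb E_Q(\overline L_{\theta,j}-3/\alpha)_+$. Since $768e^4c_0=1/160$, we obtain $D(\theta)\ge V/160-2^{-J}/80$. ∎

## B Proofs for the Global Test

We use jointly measurable versions of the likelihood ratios, so that $D$ is measurable.

**Proof of Theorem 2.** Condition on the seed. This fixes $\theta_1,\dots,\theta_N$ and a test with some conditional level $a$.

Apply Lemma 1 at each $\theta_i$ with the parameters of Lemma 4, obtaining $y_{i,w}$, $\omega_{i,w}$, $v_{i,w}$ and $V_i$. By Lemma 4,
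$$\sum_iV_i\le U:=\sum_i\big(160D(\theta_i)+2^{1-J}\big).$$
Let $\mathcal G=\{w:\sum_iy_{i,w}^2\le1\}$. Markov's inequality gives $\Pi(\mathcal G^c)\le U$.

Take $w,w'\in\mathcal G$. Their resolutions are all at most one, so $\omega=y$ and $f=yv$ at every $\theta_i$. The weights $\lambda_i=y_{i,w}y_{i,w'}$ sum to at most one, by Cauchy–Schwarz. Write $L^w$ for the likelihood ratio of the entire data set. By (2) and convexity of the exponential,
$$\mathbb E_QL^wL^{w'}\le\exp\Big(\sum_i\lambda_i\langle v_{i,w},v_{i,w'}\rangle\Big)\le1+\sum_i\omega_{i,w}\omega_{i,w'}e^{\langle v_{i,w},v_{i,w'}\rangle}.$$
Averaging over $w,w'$ and applying Lemma 1(i) gives
$$\mathbb E_Q\Big(\sum_{w\in\mathcal G}\Pi(w)L^w\Big)^2\le1+2U/\varepsilon .$$

By Cauchy–Schwarz, the conditional $\Pi$-average rejection probability is at most
$$U+\sqrt{a(1+2U/\varepsilon)}.$$
This bound is measurable in the seed, so the resolutions need not be chosen measurably. We have $\mathbb EU=u$ and $\mathbb Ea\le\alpha$. Averaging over the seed and using Cauchy–Schwarz again gives $u+\sqrt{\alpha(1+2u/\varepsilon)}$. Substituting $\varepsilon=c_0\alpha$ completes the proof. ∎

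**Proof of Theorem 1.** Take $C_0=80/c_0$. The budget is
$$\sum_jB_js_j=240\cdot128\,M(J+1)2^J\le CMN\log(2N).$$
For tests $\psi=(\psi_j)$, the expected number of flags is
$$\Lambda(\psi,P)=\sum_jB_j\int\mathbb E_{P_\theta^{\otimes s_j}}\psi_j(\theta,\cdot)\,r(d\theta).$$
Let $\Psi$ be the set of all $\psi$ with $\Lambda(\psi,Q)\le\alpha$.

*One prior.* Let $\Pi$ be finitely supported on $\mathcal A$. Theorem 2 gives $2/3\le u+\sqrt{1/4+2u/c_0}$, which forces $u>c_0/20$. By (1), $N2^{1-J}\le c_0/40$. Hence
$$\int D\,dr\ge\frac{c_0}{6400N}\ge\frac{2^{-J}}{80}.$$
The tests $\psi_j^*=\mathbb I\{\overline L_{\theta,j}>3/\alpha\}$ therefore satisfy
$$\overline\Lambda:=\mathbb E_{P\sim\Pi}\Lambda(\psi^*,P)\ge240\cdot2^J\int D\,dr\ge3,\qquad\Lambda(\psi^*,Q)\le\alpha\overline\Lambda/3 .$$
So $\psi=3\psi^*/\overline\Lambda$ belongs to $\Psi$, and $\mathbb E_{P\sim\Pi}\Lambda(\psi,P)=3$.

*All alternatives at once.* View $\psi_j$ as an element of $L^\infty$ of the measure $r(d\theta)\,Q_\theta^{\otimes s_j}$. Then $\Psi$ is convex and weak-star compact. For $P\in\mathcal A$, the map $\Lambda(\cdot,P)$ is linear and weak-star continuous, because $P_\theta\ll Q_\theta$.

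For finite $\mathcal F\subset\mathcal A$, the set $\{(\Lambda(\psi,P))_{P\in\mathcal F}:\psi\in\Psi\}$ is compact and convex. If it missed $[3,\infty)^{\mathcal F}$, strict separation would give a prior on $\mathcal F$ contradicting the previous step. The finite intersection property now yields one $\psi\in\Psi$ with $\Lambda(\psi,P)\ge3$ for every $P\in\mathcal A$.

*Error probabilities.* For any simulator, the expected number of flags at values with $P_\theta=Q_\theta$ is at most $\Lambda(\psi,Q)\le\alpha$. This proves claim 1.

For $P\in\mathcal A$, the expected number of flags at other values is at least $3-\alpha$. The batches are independent, so the probability of no such flag is at most $e^{-(3-\alpha)}<0.1$. This proves claim 2. ∎

**Proof of Corollary 1.** Take an optimal one-round procedure for $\mathcal A$. Draw an independent $g\sim r$, simulate at $g\theta_i$ in place of $\theta_i$, and apply the original decision rule. The level and the power guarantee are preserved, and the reference distribution becomes $r$.

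Take $\psi$ from the proof of Theorem 1, and put $\overline\psi_j(\cdot)=\int\psi_j(\theta,\cdot)\,r(d\theta)$. For independent uniform $g$ and $\theta$, the variables $g\theta$ and $\theta$ are independent and uniform. Thus for $P\in\mathcal A$,
$$\Lambda(\overline\psi,P)=\int\Lambda\big(\psi,(P_{g\theta})_\theta\big)\,r(dg)\ge3,\qquad\Lambda(\overline\psi,Q)\le\tfrac14 .$$
Since $\overline\psi$ ignores $\theta$, rearranging $P$ does not change $\Lambda(\overline\psi,P)$. The power against $\mathcal A^*$ is therefore at least $1-e^{-3}$. ∎

## C Proofs for the Examples

**Proof of Theorem 3.** Consider a local procedure with budget $N'$, level at most $1/4$ and power at least $2/3$. Given the seed, let batch $b$ have parameter $\theta_b$, size $s_b$ and level $a_b$. Let $\rho=1-\prod_b(1-a_b)$ be the conditional level of the procedure. Then
$$\min\Big(1,\sum_ba_b\Big)\le\frac\rho{1-1/e},\qquad\frac{\mathbb E\rho}{1-1/e}<0.4. \tag{4}$$

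**(a)** For the upper bound, simulate $m=\lceil8\log(8K)\rceil$ times at each $\theta$. Reject if the outputs over some dyadic interval $I$ sum to at least $m|I|^{1/2}/2$. By Hoeffding's inequality, each of these fewer than $2K$ comparisons has both error probabilities at most $e^{-m/8}\le1/(8K)$.

For the lower bound, let $E=\{\sum_ba_b\le1\}$. Let $p_{b,\ell}$ be the probability that batch $b$ is flagged when its outputs have mean $2^{-\ell/2}$.

Under $P^I$ with $|I|=2^\ell$, the conditional rejection probability is at most $\rho+\sum_{b:\theta_b\in I}p_{b,\ell}$. Off $E$ it is also at most $1\le\rho/(1-1/e)$. By (4),
$$\mathbb E\Big[\mathbb I_E\sum_{b:\theta_b\in I}p_{b,\ell}\Big]\ge\tfrac14 .$$
Summing over the dyadic intervals of length $2^\ell$ gives
$$\mathbb E\Big[\mathbb I_E\sum_bp_{b,\ell}\Big]\ge K2^{-\ell}/4. \tag{5}$$

We may assume $N'\le K\log^2K$. Put $\sigma_\ell=2^\ell(\log K)/4$. Cauchy–Schwarz gives $p_{b,\ell}\le\sqrt{a_b}\,(1+2^{-\ell})^{s_b/2}$. So on $E$, the batches with $s_b<\sigma_\ell$ contribute at most
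$$K^{1/8}\sum_b\sqrt{a_b}\le K^{1/8}\sqrt{N'}\le K^{5/8}\log K$$
to the sum in (5). For large $K$ and $2^\ell\le K^{1/4}$, it follows that
$$\mathbb E\,\#\{b:s_b\ge\sigma_\ell\}\ge K2^{-\ell}/8.$$
Finally, $\sum_{\ell:\sigma_\ell\le s}\sigma_\ell\le2s$ for every $s$. Therefore
$$2N'\ge\sum_{\ell:\,2^\ell\le K^{1/4}}\sigma_\ell\,K2^{-\ell}/8\ge cK\log^2K.$$

**(b)** Let $s$ be the common batch size, and assume $N'\le K^2$. Equation (5) with $\ell=0$ gives $N'\ge sK/4$.

Suppose that $s\le K/(50\log K)$, and consider the alternative $I=\Theta$. The likelihood ratio of a batch is at most $\exp(K^{-1/2}\sum_i\mathbf X_i)$. By Hoeffding's inequality under this alternative, it exceeds $2$ with probability at most
$$\exp\big(-(\log2-s/K)^2K/(2s)\big)\le K^{-3}.$$
So batch $b$ is flagged with probability at most $\min(2a_b,1)+K^{-3}$.

We also have $1-\prod_b(1-\min(2a_b,1))\le2\rho$. Indeed, independent flags with probabilities $\min(2a_b,1)$ can be thinned to probabilities $a_b$ by keeping each with probability at least $1/2$.

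The power is thus at most $1/2+1/K<2/3$, a contradiction. Hence $N'\ge K^2/(200\log K)$.

**(c)** This test draws $B$ values independently from $r$, and rejects when the Kolmogorov–Smirnov distance $\mathrm{KS}$ of the local $p$-values from uniformity is large. Choose $\theta^*$ with $r(\{\theta^*\})\le1/K$, and take $I=\{\theta^*\}$.

Couple the $p$-values under $P^I$ and $Q$ so that they differ only at draws of $\theta^*$. The power is then at most $1/4+B/K$, so $B\ge K/3$. Moreover, the two values of $\sqrt B\,\mathrm{KS}$ differ by at most $\sqrt B/K$ in expectation.

Suppose that $B/K^2\to0$ along a sequence with $K\to\infty$. Then $B\to\infty$, and the null law of $\sqrt B\,\mathrm{KS}$ converges to the continuous Kolmogorov law. The power is therefore at most $1/4+o(1)$, a contradiction.

**(d)** Simulate $\lceil3\sqrt M\rceil$ times at each parameter. As $M\to\infty$, the number of labels common to the two samples converges in law to Poisson$(9)$. If there are at least three, choose three of them, and for each take the first vector with that label from each sample. Reject if all three inner products vanish.

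Under every alternative, the inner products do vanish. Under the null, each vanishes independently with probability at most $5/8$, and $(5/8)^3<1/4$. This proves the upper bound.

For the lower bound, assume $N'\le M$, and draw $W_1,\dots,W_M$ independently and uniformly. Their orthogonal complements are also independent and uniform.

Consider a batch of size $s$ at either parameter, and condition on its label counts $n_i$. Under both the mixture and the null, the vectors with label $i$ are linearly dependent with probability at most $(2^{n_i}-1)/M$. When they are independent, they are uniform over independent tuples under both laws, by invariance under invertible linear maps. So the two laws of the batch are within total variation distance
$$\sum_i\mathbb E(2^{n_i}-1)/M=(1+1/M)^s-1\le2s/M .$$
A union bound over the batches, together with (4), bounds the average power by $0.4+2N'/M$. Hence $N'\ge M/8$. ∎

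## D Proofs for Guided Simulations

For distributions $p,q$ on $k$ points, write $H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. We use Theorem 1 of [22] in the following form. For known $q$, one can distinguish $p=q$ from $H^2(p,q)\ge t$, with both error probabilities at most $1/3$, using $O(\sqrt k/t)$ samples.

**Proof of Theorem 4. (a)** Take a guided procedure with budget $N=N_{\rm gui}(\mathcal A)$. Let $r$ be the average law of its queries when it is run on $Q$. Fix $P\in\mathcal A$, and put $\Delta(\theta)=H^2(P_\theta,Q_\theta)$ and $\eta=1/128$.

Define a hybrid that answers query $i$ from $P$ if $\sum_{l\le i}\Delta(\theta_l)\le\eta$, and from $Q$ otherwise. Its transcript law has Hellinger affinity at least $1-\eta$ with the transcript law under $Q$. This follows by backward induction on the queries, since for a remaining allowance $x\ge\Delta$,
$$(1-\Delta)\big(1-(x-\Delta)\big)\ge1-x .$$
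The two laws are therefore within total variation distance $\sqrt{2\eta}=1/8$.

The transcript laws under $P$ and under the hybrid agree outside the event $\{\sum_i\Delta(\theta_i)>\eta\}$. Under $Q$, this event has probability at most $N\int\Delta\,dr/\eta$. It follows that
$$\tfrac23-\tfrac14\le\tfrac18+\tfrac18+128N\int\Delta\,dr,\qquad\text{so}\qquad\int\Delta\,dr\ge\frac1{768N}.$$

Let $J=\lceil\log_2(1536N)\rceil$ and $B_j=4\cdot2^{J-j}$. Since $\sum_{j=0}^J2^{-j}\,\mathbb I\{\Delta\ge2^{-j}\}\ge\Delta-2^{-J}$,
$$\sum_jB_j\,r(\Delta\ge2^{-j})\ge4.$$

At scale $j$, use the test of [22] with $t=2^{-j}$. Majority voting gives level at most $2^{-J}/32$ and power at least $2/3$, with batch size $O(\sqrt k\,2^jJ)$.

There are at most $8\cdot2^J$ batches, so Algorithm 1 has level at most $1/4$. Its power is at least $1-e^{-8/3}$, and its budget is $O(\sqrt k\,2^JJ^2)$.

**(b)** Let $\mathcal X=\{1,\dots,k/2\}\times\{-1,1\}$, and let every $Q_\theta$ be uniform. Put $\delta^2=160\log k/n\le1$. The parameter space consists of a point $\star$ and all $m\in\mathbb Z^{k/2}$ with $|m|^2\le20n$.

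For $z\in\{-1,1\}^{k/2}$, call $m$ *active* if $\langle m,z\rangle\ge n\delta/2$. Define
$$P^z_\star(i,\sigma)=\frac{1+\delta\sigma z_i}k,\qquad P^z_m(i,\sigma)=\frac{1+n^{-1/2}\sigma\,\mathbb I\{m\text{ is active}\}}k,$$
and let $\mathcal A=\{P^z\}$. All likelihood ratios are at most $2$.

*A guided procedure.* Simulate $n$ times at $\star$, and let $m_i$ be the sum of the signs with label $i$. Accept if $|m|^2>20n$. Otherwise simulate $64n$ times at $m$, and reject if the mean sign exceeds $n^{-1/2}/2$. By Chebyshev's inequality, this last test has level at most $1/16$, and it misses an active $m$ with probability at most $1/16$.

Under $P^z$ and for large $k$, we have $\mathbb E|m|^2\le n+2n^2\delta^2/k\le2n$. Also, $\langle m,z\rangle$ has mean $n\delta$ and variance at most $n$. The power is thus at least
$$1-\frac1{10}-\frac4{n\delta^2}-\frac1{16}\ge\frac23 .$$

*One-round procedures.* Let $z$ be uniform, and fix a design with budget
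$$N'\le\frac{\sqrt k}{4\delta^2}=\frac{n\sqrt k}{640\log k}.$$
By Hoeffding's inequality, each fixed $m$ is active with probability at most $e^{-n\delta^2/160}=1/k$. An active query has Kullback–Leibler divergence at most $1/n$ from the null. By Pinsker's and Jensen's inequalities, replacing all $P^z_m$ by $Q_m$ changes the mixture law by at most $\sqrt{N'/(2nk)}<0.1$ in total variation.

After this replacement, the $\chi^2$ divergence of the mixture from the null is at most
$$\mathbb E_{z,z'}\exp\big(2N'\delta^2\langle z,z'\rangle/k\big)-1\le\exp(N'^2\delta^4/k)-1\le e^{1/16}-1 .$$
This contributes less than $0.13$ in total variation. The total is below $2/3-1/4$ for every design, so no one-round procedure with this budget succeeds. ∎
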